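# Minimizing a Separable Non-Convex Function on Uniform Machines with Preemptions: A Dichotomy for Rational Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs of equal length have to be processed on uniform machines whose number and speeds are part of the input. Preemptions are allowed. Kravchenko and Werner reduced problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$ to convex programming when the $f_j$ are convex, non-decreasing and have monotonic differences. We study how far convexity can be relaxed.

Our main result concerns completely identical jobs. Let $f$ be any fixed non-decreasing function that turns from strictly convex to strictly concave at a positive point, near which it is analytic and efficiently computable. Then problem $Q \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$ is strongly NP-hard. A turn in the opposite direction can be handled: piecewise linear non-decreasing costs with monotonic differences admit a polynomial algorithm if they are concave before a common point and convex after it.

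This classifies all non-negative non-decreasing rational functions $f$ on $[0,\infty)$ with rational coefficients. Unless P = NP, a fully polynomial approximation scheme exists exactly when there are no points $0<t<t'$ with $f''(t)>0>f''(t')$.

**Keywords:** uniform machines, equal processing times, sigmoidal cost, approximation scheme, strong NP-hardness

# 1 Introduction

We are given $n$ jobs with a common processing requirement $p>0$ and $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. All jobs are available at time zero. At any moment, a machine works on at most one job and a job occupies at most one machine. A job may be stopped and continued later on any machine. Completing job $J_j$ at time $C_j$ costs $f_j(C_j)$, where $f_j$ is non-decreasing, and the total cost has to be minimized. This is problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$. If all jobs have the same function $f$, we write $\sum f(C_j)$ in the last field.

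Kravchenko and Werner [6] reduced this problem to separable convex minimization under two assumptions: all differences $f_i-f_j$ are monotonic, and all $f_j$ are convex. The first assumption already determines the order of the jobs. Moreover, without preemptions neither assumption is needed, since one only has to solve an assignment problem [4]. One may therefore ask whether convexity is needed only for the method of [6].

We show that a single analytic S-shaped bend makes the problem strongly NP-hard, even if all jobs are identical and the cost function is fixed in advance. The result covers, for example, each of the functions

$$\frac{t^2}{1+t^2},\qquad \frac1{1+e^{1-t}},\qquad t^4-8t^3+18t^2 .$$

An instance then consists only of $n$, $p$ and the speeds, and there is no sequence to choose. On the other hand, we extend the piecewise linear case of [6] to costs that are concave before a common point and convex after it. Together, the two results determine, unless P = NP, which rational cost functions admit a fully polynomial approximation scheme (FPTAS).

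The related hardness results known to us encode an instance in the jobs or in arbitrary constraints. Problem $P \mid p_j=p, \text{pmtn} \mid \sum w_jU_j$ is NP-hard [1], but its costs violate both assumptions of [6]. Problem $1\mid\mid\sum w_jf(C_j)$ is strongly NP-hard for piecewise linear $f$ in the input and arbitrary processing times [5]. Optimizing a sum of sigmoidal functions under general constraints is NP-hard [9]. For identical machines, Prot et al. [8, Theorems 2 and 3] state polynomial solvability for continuous piecewise linear costs with monotonic differences, without mentioning convexity. We show by a short separate argument that this statement needs a restriction such as convexity, unless P = NP.

Section 2 describes the feasible vectors of completion times. Section 3 contains the algorithms. The main theorem and the classification are proved in Section 4. Section 5 deals with identical machines, and Section 6 lists open questions.

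# 2 Problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$

Suppose that $f_i-f_j$ is non-decreasing for $i<j$, as it is when all functions coincide. If $i<j$ and $C_i>C_j$, exchanging the two jobs does not increase the cost [6, Statement 1]. So we only consider *sorted* vectors $0\le C_1\le\dots\le C_n$.

Divide $p$ and all speeds by $s_1$, so that $s_1=1$, and put $s_i=0$ for $i>m$. We describe the machines by the *drops*

$$q_i=s_i-s_{i+1}\ge0\quad(i=1,\dots,n-1),\qquad q=q_1+\dots+q_{n-1}\le1 .$$

We use the classical feasibility criterion, which is the cut condition for the network of [2]. Given deadlines can be met if and only if, for every $k$ and every $k$ jobs with deadlines $d_1\ge\dots\ge d_k$, we have $s_1d_1+\dots+s_kd_k\ge kp$. A schedule can then be found in polynomial time. For a sorted vector of deadlines, the first $k$ jobs give the strongest condition. Accordingly, we define the *slacks*

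$$y_k=\sum_{i=1}^k s_iC_{k+1-i}-kp,\qquad k=0,\dots,n, \tag{2.1}$$

and call $C$ *feasible* if it is sorted and $y\ge0$. The scheduling problem is to minimize $\sum f_j(C_j)$ over the feasible vectors.

Define the *gaps* $\Delta_0=C_1$ and $\Delta_k=C_{k+1}-C_k$. Taking differences in (2.1) gives

$$C_k=p+\sum_{i=1}^{k-1}q_iC_{k-i}+y_k-y_{k-1},\qquad 1\le k\le n, \tag{2.2}$$

$$\Delta_k=\sum_{i=1}^{k}q_i\Delta_{k-i}+y_{k-1}-2y_k+y_{k+1},\qquad 1\le k<n. \tag{2.3}$$

Thus $y$ determines $C$. Two consequences of (2.3) will be used repeatedly.

- If $y\ge0$ is given and we verify $\Delta_k\ge0$ by induction on $k$, only the indices with $y_k>0$ need an argument.
- If $C$ is sorted and $C_i=\dots=C_j$, then the sequence $y_{i-1},\dots,y_j$ is concave.

**Statement 1** *For every feasible $C$, there is a feasible $C'\le C$ with $y'_n=0$ and $\sum_j(C_j-C'_j)\ge y_n$. Every feasible vector with $y_n=0$ satisfies*

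$$p\le C_j\le p\,(1+(n-1)q)\le np,\qquad j=1,\dots,n.$$

**Proof:** Put $C'_j=\min\{C_j,t\}$, where $t\in(0,C_n]$ is chosen so that $y'_n=0$. Let $i$ be the first index with $C_i\ge t$. The slacks $y_0,\dots,y_{i-1}$ do not change, and $y'_{i-1},\dots,y'_n$ is concave. Hence $C'$ is feasible. Since no speed exceeds 1, we have $y_n-y'_n\le\sum_j(C_j-C'_j)$.

For the second claim, note that $C_1=p+y_1\ge p$ and $s_i\ge1-q$ for $i\le n$. So $y_n=0$ implies $np\ge C_n+(n-1)(1-q)p$. □

We call the passage from $C$ to $C'$ *truncation*. The next operation is called the *shift at $k$*.

**Statement 2** *Let $C$ be feasible, $k<n$ and $y_k>0$. Let $i$ be the first index with $C_i=C_k$, and let $j$ be the last index with $C_j=C_{k+1}$. For small $\delta>0$, replacing $C_i$ by $C_i-\delta$ and $C_j$ by $C_j+\delta$ preserves feasibility and increases $y_n$ by at least $q_{n-k}\delta$.*

**Proof:** The new vector is sorted. The sequences $y_{i-1},\dots,y_k$ and $y_k,\dots,y_j$ are concave and non-negative. Hence $y_i,\dots,y_{j-1}$ are positive, and they remain so for small $\delta$. Earlier slacks do not change. For $l\ge j$, slack $y_l$ grows by $(s_{l+1-j}-s_{l+1-i})\delta\ge0$. For $l=n$, this is at least $q_{n-k}\delta$, since $i\le k<j$. □

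# 3 A polynomial algorithm for concave-convex piecewise linear costs

Piecewise linear functions are assumed to be continuous and to be given explicitly by rational data.

**Theorem 1** *Problem $Q \mid p_j=p, \text{pmtn} \mid \sum f_j$ is polynomially solvable if the $f_j$ are non-decreasing and piecewise linear, $f_i-f_j$ is non-decreasing for $i<j$, and, for a given $c\ge0$, all $f_j$ are concave on $[0,c]$ and convex on $[c,\infty)$.*

**Proof:** Let $C$ be the lexicographically smallest optimal vector with $C_n\le np$. It exists by Statement 1 and compactness. Let $h$ be the number of its entries that are smaller than $c$.

Suppose that $y_k>0$ for some $k<h$, and apply a small shift at $k$, with $i$ and $j$ as in Statement 2. Monotonicity of $f_i-f_j$ and concavity of $f_i$ give

$$f_j(C_j+\delta)-f_j(C_j)\le f_i(C_j+\delta)-f_i(C_j)\le f_i(C_i)-f_i(C_i-\delta).$$

After truncation, we obtain a lexicographically smaller optimal vector, a contradiction. Hence $y_1=\dots=y_{h-1}=0$, and (2.2) determines $C_1,\dots,C_{h-1}$.

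Now try each $h=0,\dots,n$ and, for $h\ge1$, each linear piece of $f_h$ within $[0,c]$. Fix $C_1,\dots,C_{h-1}$ as above, restrict $C_h$ to this piece, and require $C_j\ge c$ for $j>h$. On the remaining feasible vectors, the objective is convex, separable and piecewise linear. It is minimized by a linear program, and the best of the solutions found is optimal. □

By a *rational cost function* we mean a quotient of polynomials with rational coefficients that is finite, non-negative and non-decreasing on $[0,\infty)$.

**Theorem 2** *Let $f$ be a fixed rational cost function that is concave to the left and convex to the right of some $c\in[0,\infty]$. Then problem $Q \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$ has an FPTAS.*

**Proof:** We may assume that $n\ge2$ and $f\not\equiv0$. Then $f>0$ on $(0,\infty)$, and $tf'(t)/f(t)$ has finite limits at $0$ and at $\infty$. So it is bounded by a constant $K$, and $f((1+\delta)t)\le(1+\delta)^Kf(t)$.

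Let $1/\delta$ be an integer. Interpolate $f$ linearly between the points $p,\ p(1+\delta),\ p(1+2\delta),\dots,np$, and extend the two outer pieces. On $[p,np]$, the interpolant and $f$ differ by a factor of at most $(1+\delta)^K$.

The slopes are non-increasing to the left of $c$ and non-decreasing to the right of $c$. If a piece contains $c$ and has two neighbors, its slope is at most the larger of their slopes. So the interpolant is concave before some grid point and convex after it. Theorem 1, followed by truncation, gives a solution within a factor of $(1+\delta)^{2K}$ of the optimum. □

# 4 NP-hardness of problem $Q \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$

**Theorem 3** *Let $f:[0,\infty)\to[0,\infty)$ be a fixed non-decreasing function. Suppose that there is a point $c>0$ such that*

- *$f$ is real analytic near $c$, and $f'$ has a strict local maximum at $c$;*
- *for rational $t$ near $c$, the value $f(t)$ can be computed with error at most $\delta$ in time polynomial in $1/\delta$ and the length of $t$.*

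*Then problem $Q \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$ is strongly NP-hard, and it has no FPTAS unless P = NP.*

By the first assumption, there are an odd integer $r\ge1$, a constant $\mu>0$ and a closed interval $I\subset(0,\infty)$ with rational ends and with $c$ in its interior, on which

$$f'(t)\ge\mu,\qquad f''(t)\asymp(c-t)^r. \tag{4.1}$$

Here $\asymp$ means that the ratio lies between two positive constants. We take $I$ so small that both assumptions apply in a neighborhood of $I$. Using second differences, we can then also compute $f''$ on $I$ to any inverse polynomial accuracy.

We reduce from INDEPENDENT SET [3]: given a graph $G$ with vertices $1,\dots,N$ and edge set $E$, and an integer $\kappa\le N$, is the independence number $\alpha(G)$ at least $\kappa$? We may assume that $N$ exceeds any given constant. Put

$$\theta=N^{-A},\qquad \zeta=N^{-6},\qquad \varepsilon=\theta^{2r+4},\qquad \rho=\theta^{2r+2}\varepsilon,$$

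and note that $\varepsilon^2=\theta^2\rho$.

The constants in $O(\cdot)$ depend only on $f$. We write $\tilde O(X)$ for a quantity of absolute value at most $N^KX$, where $K$ depends only on $f$, and not on $A$. Only finitely many such exponents occur. We fix the integer $A$ so large that every quantity $\tilde O(\theta)$ below is at most $N^{-2}$.

**The instance.** Set

$$H=40N^3,\qquad M=100H,\qquad L=4M,\qquad n=m=5L .$$

Vertex $v$ gets the index $k_v=M+10(v+2Nv^2)$. These indices are multiples of 10, and $M<k_v\le M+H-3$. The differences $k_u-k_v=10(u-v)(1+2N(u+v))$ with $u>v$ are distinct. Indeed, $(k_u-k_v)/10$ determines $u-v$ by reduction modulo $2N$, and then it determines $u+v$. Put

$$D=\{|k_u-k_v|-1:\ uv\in E\}\subset[1,H].$$

Let $\tau_0=\theta$, let $\tau_d=\zeta\theta$ for $d\in D$, and let $\tau_d=0$ for all other integers $d$. Then $\Theta=\sum_d\tau_d$ lies in $[\theta,2\theta]$. The *free* indices are those in

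$$F_1=\{k_v,\ k_v+1:\ 1\le v\le N\},\qquad F_2=\{L+k_v+2:\ 1\le v\le N\}.$$

There are three classes of drops, and all other drops are zero:

- the *vertex drops* $q_{k_v}=\varepsilon$ for $1\le v\le N$;
- the *link drops* $q_{L+d}=\tau_d$ for $0\le d\le H$;
- the *penalty drops* $q_{n-k}$ for $1\le k\le 2L$, given by

$$q_{n-k}=\begin{cases}0&\text{if $k$ is free,}\\ N^2\theta^r\varepsilon&\text{if $k<L$ and $k$ is not free,}\\ N\theta^2&\text{if } L\le k\le L+H,\\ N^2\rho&\text{if $L+H<k<2L$ and $k$ is not free,}\\ \theta^3&\text{if } k=2L.\end{cases} \tag{4.2}$$

Their sum is $q=\Theta+\tilde O(\theta^2)<1/2$, so all speeds are positive.

It remains to choose $p$. Write

$$t_2=p(1+\Theta),\quad t_3=p(1+\Theta+\Theta^2),\quad a_1=f''(p),\quad a_2=f''(t_2),\quad b=-f''(t_3).$$

We take for $p$ an integer multiple of $\varepsilon$ such that $p,t_3\in I$ and

$$|a_2-\theta^2(1+\zeta/2)\,b|\le\theta^{2r+3}. \tag{4.3}$$

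As a function of $p$, the expression inside the absolute value is positive when $t_3=c$, is negative when $t_2=c$, and has a bounded derivative. Hence it is $O(\varepsilon)$ at some multiple of $\varepsilon$. A value satisfying (4.3) is found in polynomial time by approximately evaluating all candidates.

For $X=|t_2-c|$, relations (4.1) and (4.3) give $X^r=O(\theta^2(X+\theta^2)^r)$, and so $X=O(\theta^{2+2/r})$. It follows that $c-p\asymp\theta$ and $t_3-c\asymp\theta^2$. Therefore,

$$a_1\asymp\theta^r,\qquad b\asymp\theta^{2r},\qquad a_2\asymp\theta^{2r+2},\qquad 0<c-t_2=O(\theta^{2+2/r}). \tag{4.4}$$

Let $\Phi(y)=\sum_jf(C_j)$, where $C$ is given by (2.2). Define $y^*$ by $y^*_{k_v}=2\varepsilon p/3$ and $y^*_{k_v+1}=\varepsilon p/3$, with all other entries zero. Put

$$\sigma=\zeta\theta^2b/2,\qquad \gamma=\sigma(\theta\varepsilon p)^2/36\asymp\zeta\theta^{2r+4}\varepsilon^2 .$$

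We will prove that the optimal cost is

$$\mathrm{OPT}=\Phi(y^*)-\gamma\,\alpha(G)+O(\gamma/N). \tag{4.5}$$

The idea is as follows. The jobs finish in five batches of $L$ jobs. The first two batches lie in the convex part of $f$, and the others in the concave part. The penalty drops force all slacks except the free ones to vanish. The slacks in $F_1$ open a gap at each index of $F_2$, and a slack in $F_2$ gains $\gamma$ by closing this gap. Each movement in the second batch is passed on to the third batch by the link drops. By (4.3), the curvatures in these two batches almost cancel. What remains is so small that the drops $\zeta\theta$ make it unprofitable to close the gaps of two adjacent vertices.

Call $y$ *admissible* if $C$ is feasible and $y_k=0$ for every index $k$ that is not free. The admissible vectors form a convex set.

**Statement 3** *Some optimal solution is admissible. Moreover, every admissible solution satisfies $p\le C_k\le p+\tilde O(\theta)$ for all $k$, and*

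$$\begin{aligned}
&\text{(a)}\quad C_k=p+O(N\varepsilon)&&\text{for } k\le L,\\
&\text{(b)}\quad C_k=t_2+O(N\varepsilon)&&\text{for } L+H<k\le2L,\\
&\text{(c)}\quad C_k=t_3+O(N\varepsilon)&&\text{for } 2L+2H<k\le3L,\\
&\text{(d)}\quad t_2\le C_k\le t_2+\tilde O(\theta^2)&&\text{for } k>L+H.
\end{aligned}$$

**Proof:** Consider a feasible vector with $y_n=0$. By Statement 1, its entries lie in $[p,p+\tilde O(\theta)]$, and hence in the interior of $I$. From (2.2) we obtain the following implications.

- If $y_L=0$, then $C_L\le p+O(N\varepsilon)$, which gives (a). Also, $C_{L+1}\ge p+\theta p$.
- If $y_{L+H}=0$, then $C_{L+H+1}\ge p+\Theta p=t_2$.
- If $y_L=y_{L+H}=y_{2L}=0$, then $C_{2L}\le t_2+O(N\varepsilon)$, which gives (b). Also, by (4.4),

$$C_{2L+1}\ge t_2+\theta(C_{L+1}-p)\ge t_2+\theta^2p>c. \tag{4.6}$$

For an admissible solution and $k$ as in (c), relations (2.2) and (b) give $C_k=p+\Theta t_2+O(N\varepsilon)$. This is (c). Furthermore, $C_n\le p+qC_n$ and $p/(1-q)=t_2+\tilde O(\theta^2)$, which gives (d).

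Now let $C$ minimize the cost on the compact set of feasible vectors with $y_n=0$. By Statement 1, it is optimal. If $y_k>0$, the shift at $k$ changes the cost by $\delta(f'(C_{k+1})-f'(C_k))+o(\delta)$. A subsequent truncation saves at least $\mu q_{n-k}\delta$. Hence

$$y_k>0\quad\text{implies}\quad f'(C_{k+1})-f'(C_k)\ge\mu q_{n-k}. \tag{4.7}$$

If $t\in I$ and $t\le\min\{c,C_k\}$, the difference in (4.7) is at most $f'(c)-f'(t)=O((c-t)^{r+1})$. With $t=p$, this bound is $O(\theta^2)$. So (4.2) forces $y_k=0$ for $L\le k\le L+H$. For $k=2L$ we may now take $t=t_2$. The bound becomes $O(\theta^4)$, and so $y_{2L}=0$. Thus (a), (b) and (4.6) hold.

By (a), (b) and (4.4), the difference in (4.7) is $O(N\theta^r\varepsilon)$ for $k<L$, and it is $O(N\rho)$ for $L+H<k<2L$. So (4.2) forces $y_k=0$ for all non-free $k\le2L$.

Finally, for $2L<k<n$ we have $C_k>c$ by (4.6). If $y_k$ were positive, the shift at $k$ would reduce the cost by strict concavity. □

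Let $\|j\|$ denote the distance from $j$ to the nearest multiple of $L$. Call an index $i$ *large* if it lies in $[L,L+H]\cup\{3L\}\cup[4L-H,4L]$. A large index satisfies $i\ge L$ and $\|i\|\le H$. For all other indices, $q_i=\tilde O(\varepsilon)$.

**Statement 4** *Let $y$ be admissible, $j<n$, $\ell=\lfloor j/L\rfloor$ and $\|j\|>\ell H$. Then the following bounds hold.*

| $\ell$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\Delta_j$ | $\tilde O(\varepsilon)$ | $\tilde O(\theta\varepsilon)$ | $\tilde O(\theta^2\varepsilon)$ | $\tilde O(\theta^2\varepsilon)$ | $\tilde O(\theta\varepsilon)$ |

**Proof:** We have $\Delta_0=p$. By Statement 3, $\Delta_k=\tilde O(\theta)$ for $k\ge1$, and $\Delta_k=\tilde O(\theta^2)$ for $k>L+H$. The case $\ell=0$ follows from (a).

We continue by induction on $\ell$, using (2.3). If $i\le j$ is large, then $j-i$ satisfies the hypothesis with a smaller value of $\ell$. For a link drop, this value is $\ell-1$.

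For $\ell=1$, the link drops and the vertex drops each contribute $\tilde O(\theta\varepsilon)$ to the sum in (2.3). At $j\in F_2$, the condition $\Delta_j\ge0$ bounds $2y_j$ by this sum. So the slack terms are $\tilde O(\theta\varepsilon)$, too.

For $\ell\ge2$, the slack terms vanish, and the link and vertex drops contribute $\tilde O(\theta^2\varepsilon)$. The penalty drops contribute nothing for $\ell=2$. They contribute $\tilde O(\theta^3\varepsilon+\rho)$ for $\ell=3$, and $\tilde O(\theta^2\varepsilon+\rho+\theta^r\varepsilon)$ for $\ell=4$. □

Next we estimate the derivatives $\lambda_k=\partial\Phi/\partial y_k$.

**Statement 5** *At every admissible $y$,*

$$\lambda_k=-a_1\Delta_k+\tilde O(\theta\rho),\qquad k\in F_1, \tag{4.8}$$

$$\lambda_k=-a_2\Delta_k+b\sum_d\tau_d\Delta_{k+L+d}+\tilde O(\theta^2\rho),\qquad k\in F_2. \tag{4.9}$$

**Proof:** By (2.1) and the chain rule, $f'(C_j)=\sum_{k\ge j}s_{k+1-j}\lambda_k$. With $g_j=f'(C_{j+1})-f'(C_j)$, this gives

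$$\lambda_n=f'(C_n),\qquad \lambda_j=-g_j+\sum_{i=1}^{n-j}q_i\lambda_{j+i}\quad(j<n). \tag{4.10}$$

Since $q<1/2$, all $\lambda_j$ are $O(1)$. By (d) and (4.1), we have $g_j=\tilde O(\theta^{2r}\Delta_j)$ for $j>L+H$. For $j>4L$, only vertex drops occur in (4.10). Therefore,

$$\lambda_j=\tilde O(\theta)\quad(j<n),\qquad \lambda_j=\tilde O(\theta^{2r+2})\quad(4L<j<n). \tag{4.11}$$

Moreover, $\lambda_j=\tilde O(\varepsilon)$ whenever $\|j\|>(9-\lfloor j/L\rfloor)H$. This follows by downward induction on $\lfloor j/L\rfloor$. Indeed, $g_j=\tilde O(\varepsilon)$ by Statement 4, a large $i$ leads to an index covered by the induction, and all other $q_i$ are $\tilde O(\varepsilon)$.

Consider the windows

$$W_\ell=\{j:\ |j-\ell L-M|\le(\ell+1)H\},\qquad \ell=0,\dots,4 .$$

We have $F_1\subset W_0$ and $F_2\subset W_1$, and Statement 4 applies in all windows. If $j$ lies in a window, then $\|j+k_v\|\ge194H$. So the vertex drops contribute only $\tilde O(\varepsilon^2)=\tilde O(\theta^2\rho)$ to (4.10). A link drop leads from $W_\ell$ to $W_{\ell+1}$, and no penalty drop occurs for $j>2L$. Using Statement 4 and (c), we obtain in turn

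$$\begin{aligned}
\lambda_j&=\tilde O(\rho/\theta)&&\text{on } W_4,\\
\lambda_j&=\tilde O(\rho)&&\text{on } W_3,\\
\lambda_j&=b\Delta_j+\tilde O(\theta\rho)=\tilde O(\rho)&&\text{on } W_2.
\end{aligned}$$

Let $j\in W_1$. By (b), $g_j=a_2\Delta_j+\tilde O(\varepsilon^2)$. The link drops contribute $b\sum_d\tau_d\Delta_{j+L+d}+\tilde O(\theta^2\rho)$. The penalty drops contribute as follows:

- $i=3L$ leads to $W_4$ and gives $\tilde O(\theta^3\cdot\rho/\theta)$;
- $3L<i<n-j$ gives $\tilde O(\rho\,\theta^{2r+2})$ by (4.11);
- $i=n-j$ gives zero if $j\in F_2$, and $\tilde O(\rho)$ otherwise.

This proves (4.9), and it shows that $\lambda_j=\tilde O(\rho)$ on $W_1$.

Let $j\in F_1$. By (a), $g_j=a_1\Delta_j+\tilde O(\varepsilon^2)$. The link drops contribute $\tilde O(\theta\rho)$. The penalty drops contribute as follows:

- $i=3L$ leads to $W_3$ and gives $\tilde O(\theta^3\rho)$;
- $3L<i<4L-H$ gives $\tilde O(\rho\,\theta)$ by (4.11);
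- $4L-H\le i\le4L$ leads to $W_4$ and gives $\tilde O(\theta^2\cdot\rho/\theta)$;
- $4L<i<n-j$ gives $\tilde O(\theta^r\varepsilon\cdot\theta^{2r+2})$ by (4.11);
- $i=n-j$ gives zero.

All these terms are $\tilde O(\theta\rho)$, which proves (4.8). □

For an admissible $y$, put

$$e=\max_{k\in F_1}|y_k-y^*_k|,\qquad \xi_v=\frac{6\,y_{L+k_v+2}}{\theta\varepsilon p}.$$

**Statement 6** *At every admissible $y$, we have $\xi_v=O(1)$ and*

$$\frac{\partial\Phi}{\partial\xi_v}=2\gamma\Big(\xi_v+\sum_{u:\,uv\in E}\xi_u-1+O(N^{-2})\Big)+\tilde O(\theta^2\rho\,e). \tag{4.12}$$

**Proof:** We use three sequences on the integers that vanish outside $[M,M+H]$. Let $\chi_j=\varepsilon p$ if $j$ is one of the $k_v$, and $\chi_j=0$ otherwise. For $j\in[M,M+H]$, let

$$z_j=\chi_j+y_{j-1}-2y_j+y_{j+1},\qquad \eta_j=y_{L+j-1}-2y_{L+j}+y_{L+j+1}.$$

Define the operator $T$ by $(Tz)_j=\sum_d\tau_dz_{j-d}$. Its adjoint is $(T^*z)_j=\sum_d\tau_dz_{j+d}$. Put $x=T(z+\chi)+\eta$.

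From (2.3) and (a), the gaps near the batch boundaries are

$$\Delta_{L+i}=p\,\tau_i+\tilde O(\varepsilon)\quad(|i|\le4H),\qquad \Delta_{2L+i}=p\sum_d\tau_d\tau_{i-d}+\tilde O(\varepsilon)\quad(|i|\le3H).$$

We substitute these values and $\Delta_0=p$ into the terms of (2.3) that belong to the vertex drops. This gives, one after the other,

$$\begin{aligned}
\Delta_j&=z_j+\tilde O(\varepsilon^2),&&1\le j<L,\\
\Delta_{L+j}&=x_j+\tilde O(\varepsilon^2),&&|j-M|\le2H,\\
\Delta_{2L+j}&=(Tx+T^2\chi)_j+\tilde O(\varepsilon^2),&&M\le j\le M+2H.
\end{aligned} \tag{4.13}$$

We have $z_{k_v}+z_{k_v+1}=\varepsilon p-y_{k_v}-y_{k_v+1}$, and the gaps are non-negative. So the slacks in $F_1$, and hence all $z_j$, are $O(\varepsilon)$. The entries of $T(z+\chi)$ are then $O(\theta\varepsilon)$. Now $\Delta_{L+k_v+2}\ge0$ gives $\xi_v=O(1)$, and all $x_j$ are $O(\theta\varepsilon)$.

Fix $j=k_v+2$. By (4.9) and (4.13),

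$$\lambda_{L+j}=-a_2x_j+b\,(T^*Tx)_j+b\,(T^*T^2\chi)_j+\tilde O(\theta^2\rho).$$

Write $T=\theta(1+\zeta B)$, where $(Bz)_j=\sum_{d\in D}z_{j-d}$. In the maximum norm, $B$ and $B^*$ have norm at most $N^2$. Thus

$$T^*T=\theta^2\big(1+\zeta(B+B^*)+O(\zeta^2N^4)\big),\qquad T^*T^2=\theta^3\big(1+\zeta(2B+B^*)+O(\zeta^2N^4)\big).$$

Modulo 10, we have $j\equiv2$, $j+d\equiv1$ and $j-d\equiv3$ for all $d\in D$. Hence $\chi$, $B\chi$ and $B^*\chi$ vanish at $j$. Furthermore, $\zeta\theta^2b=2\sigma$ and $\zeta N^4=N^{-2}$, and (4.3) says that $a_2=\theta^2b+\sigma+O(\theta^{2r+3})$. Since $\sigma\theta\varepsilon\asymp\zeta\theta\rho$, errors $\tilde O(\theta^2\rho)$ are absorbed in the last term of

$$\lambda_{L+j}=-\sigma x_j+2\sigma\sum_{d\in D}(x_{j+d}+x_{j-d})+O(N^{-2}\sigma\theta\varepsilon). \tag{4.14}$$

Let $z^*$ be the sequence $z$ that belongs to $y^*$. It equals $2\varepsilon p/3$ at the indices $k_u-1$, equals $\varepsilon p/3$ at the indices $k_u+2$, and vanishes elsewhere. Put $x^\circ=\theta(z^*+\chi)+\eta$. The entries of $x-x^\circ$ are $O(\zeta N^2\theta\varepsilon+\theta e)$. So we may replace $x$ by $x^\circ$ in (4.14) at the price of an additional error $O(N^2\sigma\theta e)$.

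We have

$$x^\circ_j=\theta\varepsilon p\,(1-\xi_v)/3,\qquad x^\circ_{k_u+1}=x^\circ_{k_u+3}=\theta\varepsilon p\,\xi_u/6,$$

and $x^\circ$ vanishes at all other indices congruent to 1 or 3 modulo 10. Recall that the positive differences of the $k_u$ are distinct. Thus $j+d=k_u+1$ holds for some $d\in D$ exactly if $u>v$ and $uv\in E$. Likewise, $j-d=k_u+3$ holds for some $d\in D$ exactly if $u<v$ and $uv\in E$. Therefore,

$$\lambda_{L+j}=\frac{\sigma\theta\varepsilon p}{3}\Big(\xi_v+\sum_{u:\,uv\in E}\xi_u-1+O(N^{-2})\Big)+O(N^2\sigma\theta e).$$

Multiplication by $\theta\varepsilon p/6$ gives (4.12). □

**Proof of Theorem 3:** Let

$$R(\xi)=\sum_v\xi_v^2+2\sum_{uv\in E}\xi_u\xi_v-2\sum_v\xi_v .$$

By the argument of Motzkin and Straus [7], the minimum of $R$ over $\xi\ge0$ is $-\alpha(G)$. Indeed, if both ends of an edge $uv$ have positive values, then $R$ is affine along the direction that increases $\xi_u$ and decreases $\xi_v$ equally. So one of the two values can be made zero without increasing $R$. On an independent support, $R=\sum_v(\xi_v^2-2\xi_v)$, and each term has its minimum $-1$ at $\xi_v=1$.

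Let $y$ be admissible, and let $y'$ arise from $y$ by setting the slacks in $F_2$ to zero. The gaps at $F_1$ do not change, so $y'$ is admissible. Integrating (4.12) along the segment from $y'$ to $y$ gives

$$\Phi(y)-\Phi(y')=\gamma R(\xi)+O(\gamma/N)+\tilde O(\theta^2\rho\,e). \tag{4.15}$$

We begin with the upper bound in (4.5). Let $y=y^*$ on $F_1$, let $\xi$ be the indicator vector of an independent set, and let all other slacks be zero. We check feasibility by induction, using (2.3). For $1\le k<L$ we get $\Delta_k\ge z^*_k\ge0$. At the indices of $F_2$ we get

$$\Delta_{L+k_v+2}\ge\theta\Delta_{k_v+2}-\theta\varepsilon p/3\ge0 .$$

Thus $y$ is admissible. The empty set shows that $y^*$ is admissible. For a maximum independent set, (4.15) with $e=0$ gives the upper bound.

For the lower bound, let $y$ be an admissible optimal solution, which exists by Statement 3. Put $h=y'-y^*$. Since $z^*$ vanishes on $F_1$, relations (4.8) and (4.13) show that, at the point $y^*+\beta h$ with $0\le\beta\le1$,

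$$\lambda_k=-\beta a_1(h_{k-1}-2h_k+h_{k+1})+\tilde O(\theta\rho),\qquad k\in F_1 .$$

Integration and summation by parts give

$$\Phi(y')-\Phi(y^*)=\frac{a_1}2\sum_k(h_{k+1}-h_k)^2+\tilde O(\theta\rho\,e).$$

The sum is at least $e^2$, because every index in $F_1$ has a neighbor at which $h$ vanishes. Adding (4.15), we obtain

$$\Phi(y)-\Phi(y^*)\ge-\gamma\alpha(G)-O(\gamma/N)+\frac{a_1}{2}e^2-\tilde O(\theta\rho)\,e .$$

For every $e$, the last two terms together are at least $-\tilde O(\theta^2\rho^2/a_1)$. By (4.4), $\theta^2\rho^2/a_1\asymp\theta^{3r+6}\varepsilon^2\asymp\gamma\,\theta^{r+2}/\zeta$. So this loss is $O(\gamma/N)$, and (4.5) is proved.

It remains to check the sizes of the numbers. The value $1/\gamma$ is polynomially bounded, and $\Phi(y^*)=O(n)$. So we can compute in polynomial time a rational number $Z$, with polynomially bounded numerator and denominator, such that

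$$\big|Z-\Phi(y^*)+\gamma(\kappa-\tfrac12)\big|\le\gamma/4 .$$

By (4.5), we have $\mathrm{OPT}<Z-\gamma/8$ if $\alpha(G)\ge\kappa$, and $\mathrm{OPT}>Z+\gamma/8$ otherwise.

Multiplying $p$ and all speeds by a suitable constant power of $N$ makes them polynomially bounded integers and leaves the completion times unchanged. This proves strong NP-hardness. Since $\mathrm{OPT}/\gamma$ is polynomially bounded, an FPTAS would distinguish the two cases in polynomial time. □

We can now state the classification.

**Theorem 4** *Let $f$ be a fixed rational cost function. If $f''(t)>0>f''(t')$ for some $0<t<t'$, then problem $Q \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$ is strongly NP-hard and has no FPTAS unless P = NP. Otherwise, it has an FPTAS.*

**Proof:** In the first case, $f''$ has finitely many zeros. So it changes sign from positive to negative at some $c\in(t,t')$, and Theorem 3 applies. In the second case, Theorem 2 applies with $c=\inf\{t>0: f''(t)>0\}$, where $\inf\emptyset=\infty$. □

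**Example 1.** If a rational cost function is a polynomial of degree at most three, then $f''$ is non-decreasing, and an FPTAS exists. For $f(t)=t^4-8t^3+18t^2$, the derivative $4t(t-3)^2$ is non-negative on $[0,\infty)$ and has a strict local maximum at $t=1$. Hence the hard case first occurs in degree four.

The order of the two parts in Theorem 1 cannot be reversed either.

**Statement 7** *Problem $Q \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$ is strongly NP-hard if $f$ is part of the input and is non-decreasing, piecewise linear, convex on $[0,1/2]$ and concave on $[1/2,\infty)$.*

**Proof:** Apply the above reduction to the function that equals $3t^2-2t^3$ on $[0,1]$ and equals 1 afterwards. Then replace this function by its linear interpolant at the multiples of $1/(2U)$. The interpolant has the required shape. For a polynomially bounded integer $U$, every objective value changes by $O(n/U^2)<\gamma/8$. □

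# 5 NP-hardness of problem $P \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$

Identical speeds cannot encode a graph. However, if $f$ is part of the input and may change its curvature many times, a much simpler reduction gives ordinary NP-hardness.

**Theorem 5** *Problem $P \mid p_j=p, \text{pmtn} \mid \sum f(C_j)$ is NP-hard if $f$ is a non-decreasing piecewise linear function given in the input.*

**Proof:** We reduce from EXACT COVER BY 3-SETS [3]. Let the ground set be $\{1,\dots,3m\}$. Take $m$ machines and $n=m+1$ jobs, and put

$$p=\sum_{i=1}^{3m}(m+1)^i,\qquad a_S=\sum_{i\in S}(m+1)^i$$

for each given triple $S$. Let $Y$ consist of $p$ and all numbers $p+a_S$, and let $f(t)=t+\operatorname{dist}(t,Y)$. This function is continuous and has slopes 0 and 2.

By (2.1), a sorted vector is feasible exactly if $C_1\ge p$ and $C_2+\dots+C_n\ge(m+1)p$. So the cost is at least $(m+2)p$. Equality holds exactly if both inequalities are tight and all $C_j$ lie in $Y$. This is possible exactly if $p$ is a sum of at most $m$ numbers $a_S$, with repetitions allowed. Such a sum has no carries in base $m+1$. Hence it equals $p$ exactly if the triples form an exact cover. □

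# 6 Concluding Remarks

The convexity assumption of [6] can be relaxed in one direction: an initial concave part can be allowed. This gives an exact algorithm for piecewise linear costs with a common turning point, and an FPTAS for a common rational cost function. In contrast, one analytic turn from convex to concave causes strong NP-hardness, even for identical jobs and a fixed, efficiently computable cost function.

The reduction in Section 4 uses an unbounded number of machines and of different speeds. We do not know whether a fixed S-shaped function remains hard when either number is bounded. We also do not know whether the dependence on $1/\delta$ in Theorem 2 can be made polynomial in $\log(1/\delta)$.
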